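\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf Online Distributed Learning with Heavy-Tailed Gradients:\\ The Optimal Almost-Sure Tracking Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the tracking error of an online distributed learning algorithm must become along a single run. The setting is that of Bastianello, Rikos and Johansson: strongly convex costs on $\R^n$ with condition number $\kappa$, a solution that moves by at most $\sigma$ per step, quantized finite-time coordination, and gradient errors with a bounded first moment. Their algorithm has bounded mean error, but its error at time $k$ can be nearly linear in $k$ infinitely often. We show that the best possible almost-sure growth is $c^\star\sigma\log k/\log\log k$, where $c^\star$ lies between $0.64\,\nu$ and $\nu=1+\min\{n,(\kappa+1)/(2\sqrt\kappa)\}$. The value $\nu$ is exact for $n=1$, and it is asymptotically exact, uniformly in $n$, as $\kappa\to1$ and as $\kappa\to\infty$. It does not depend on the noise level, the quantization level or the network. A bounded $p$-th moment only divides the rate by $p$. The upper bound uses one coordination per step, while the lower bound holds for randomized algorithms with unlimited communication.
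\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that learn from streaming data have to follow a solution that moves while they compute. They do so with noisy gradients and, in a peer-to-peer network, with limited communication. If the learned model is put to use at every step, its largest errors during the run matter as well as its mean error.

Bastianello, Rikos and Johansson \cite{brj23} proposed for this problem the algorithm FTQC-DGD, which alternates a local stochastic gradient step with \emph{finite-time quantized coordination} (FTQC). They bound its \emph{mean} tracking error under a weak hypothesis: the gradient errors have a bounded first moment, and may be biased. The follow-up work \cite{brj24} keeps this hypothesis and this criterion. The experiments of \cite{brj23} report a different quantity, the \emph{maximum} error over the last part of a run. This raises the question of what can be guaranteed for that maximum under the same assumptions, by FTQC-DGD or by any other algorithm.

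Bounds on the tracking error that go beyond the mean are known under much stronger hypotheses, namely sub-Gaussian \cite{cdh23} or sub-Weibull \cite{bmcd24} errors. For heavy-tailed errors, gradient clipping gives high-probability guarantees on static problems \cite{nntj19,gdg20}. Closest to our upper bounds is \cite{sn23}, which analyzes clipped stochastic gradient descent under drift, corruptions and noise of finite variance. Dynamic regret under a moment of order $p>1$ is studied in \cite{agg26}, and lower bounds for tracking with exact gradients are given in \cite{mbd21}. To our knowledge, the optimal almost-sure growth of the tracking error was not known under a bounded moment of any fixed order.

In this paper we show that, under a bounded moment of order $p\ge1$, this growth is
\begin{equation}\label{eq:law}
c^\star\,\frac{\sigma}{p}\,\frac{\log k}{\log\log k},
\qquad 0.64\,\nu\le c^\star\le\nu:=1+\min\Big\{n,\frac{\kappa+1}{2\sqrt\kappa}\Big\}.
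\end{equation}
The reason is the following. By time $k$ there can be a short burst of about $\log k/(p\log\log k)$ grossly wrong gradients. Each of them can cost the algorithm about $\nu$ steps, because it is hidden among $\nu$ answers any one of which could be the wrong one. Meanwhile the solution keeps moving.

Our contributions are:
\begin{enumerate}
\item We prove the upper bound in \eqref{eq:law}, with one gradient per agent and one call to FTQC per step. In high dimension it suffices to clip the step of FTQC-DGD after the coordination. This also gives the error an exponential tail and preserves the order of the mean bound of \cite{brj23} (Proposition~\ref{pr:clip}). In low dimension we use a search based on Helly's theorem (Proposition~\ref{pr:helly}).
\item We prove the lower bound for all algorithms that use one current gradient per agent and step, on quadratic costs with symmetric errors (Proposition~\ref{pr:lower}). The ratio of the two bounds equals one for $n=1$, and tends to one as $\kappa\to1$ or $\kappa\to\infty$, uniformly in $n$ (Proposition~\ref{pr:main}).
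\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:problem} defines the problem and the constant $c^\star$. Section~\ref{sec:algorithms} describes two algorithms, which are analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bound.

\paragraph*{Notation}
Norms are Euclidean, and $\B(x,r)$ is the closed ball with center $x$ and radius $r$. We write $\clip_\eta(u)=\eta u/\max\{\eta,\norm u\}$. For measures, $P\ge cQ$ means that $P(A)\ge cQ(A)$ for every event $A$. We use the five scales
\[
\Lambda_k=\log(k+16),\quad
t_k=\frac{\Lambda_k}{\log\Lambda_k},\quad
\rho_k=\frac{\Lambda_k}{(\log\Lambda_k)^{3/2}},\quad
\Theta_k=\frac{\Lambda_k}{(\log\Lambda_k)^{2}},\quad
\theta_k=\frac{\Lambda_k}{(\log\Lambda_k)^{3}}.
\]
Each tends to infinity and is negligible compared with the preceding one. Each changes by a factor $1+o(1)$ when $k$ changes by $O(\log k)$. The sequence $t_k$ is increasing, and $t_k\sim\log k/\log\log k$.

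\section{Problem Formulation}\label{sec:problem}

A network of $N$ agents has to track
\[
x_k^*=\argmin_{x\in\R^n}F_k(x),\qquad F_k=\frac1N\sum_{i=1}^Nf_{i,k},\qquad k=0,1,\ldots,
\]
where the cost $f_{i,k}$ belongs to agent $i$. At time $k$ an \emph{algorithm} commits to a model $x_k$ and to query points $q_{1,k},\ldots,q_{N,k}$. It may use a random seed, the parameters introduced below, and all gradients obtained by all agents before time $k$. Agent $i$ then obtains
\[
\hat\nabla f_{i,k}(q_{i,k})=\nabla f_{i,k}(q_{i,k})+e_{i,k}.
\]
The \emph{tracking error} is $d_k=\norm{x_k-x_k^*}$. If the agents hold different models, $x_k$ is that of a fixed agent. The costs may be random, with $x_0^*$ deterministic. Let $\F_k$ be generated by the seed, the costs up to time $k$ and the errors before time $k$. The seed includes the random choices of the communication protocol.

We work under the following assumptions.

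\begin{assumption}[Coordination]\label{as:coord}
The agents can call a routine which, on inputs $y_1,\ldots,y_N\in\R^n$, returns to all of them the same vector, at distance at most $\gamma$ from $\frac1N\sum_iy_i$.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Each $f_{i,k}$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu>1$.
\end{assumption}

\begin{assumption}[Drift]\label{as:drift}
For some $\sigma>0$ and all $k$, $\norm{x_{k+1}^*-x_k^*}\le\sigma$.
\end{assumption}

\begin{assumption}[Gradient errors]\label{as:noise}
For some $p\ge1$ and $\tau>0$, and all $i$ and $k$, $\E[\norm{e_{i,k}}^p\mid\F_k]\le\tau^p$.
\end{assumption}

By \cite[Lemma~1]{brj23}, FTQC with quantization level $\Delta$ satisfies Assumption~\ref{as:coord} with $\gamma=2\Delta\sqrt n$ on a strongly connected digraph with a known bound on the diameter. We use no other property of FTQC, and the lower bound places no restriction on communication.

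With $p=1$, Assumptions~\ref{as:costs}--\ref{as:noise} are those of \cite{brj23}, with distances measured per agent. We state the moment bound conditionally on the past, which expresses that gradients are sampled afresh at each step. The errors may be biased and correlated across agents. Like the analysis in \cite{brj23}, we make no use of a finite-sum form of the costs.

For its best step-size, the bound of \cite[Proposition~1]{brj23} on FTQC-DGD reads
\begin{equation}\label{eq:source}
\limsup_{k\to\infty}\E\,d_k=O\big(\kappa(\sigma+\gamma)+\tau/\mu\big).
\end{equation}
We are interested in the corresponding statement for a single run. Let $c^\star$ be the infimum of the numbers $c$ for which some algorithm guarantees
\begin{equation}\label{eq:cstar}
\limsup_{k\to\infty}\frac{d_k}{t_k}\le c\,\frac\sigma p\quad\text{almost surely}
\end{equation}
on every instance satisfying the assumptions. Finally, set
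\[
\beta=\frac{\kappa+1}{2\sqrt\kappa}\in(1,\sqrt\kappa),\qquad\nu=1+\min\{n,\beta\}.
\]

\section{Algorithms}\label{sec:algorithms}

\subsection{Challenges}

\paragraph*{(i) Rare large errors}
FTQC-DGD takes as $x_{k+1}$ the result of coordinating the vectors $x_k-\alpha\hat\nabla f_{i,k}(x_k)$. A large gradient error therefore passes directly into the model.

\begin{proposition}[Growth for FTQC-DGD]\label{pr:dgd}
There is an instance on which FTQC-DGD, with any step-size $\alpha>0$, satisfies $\limsup_kd_k/k^a=\infty$ almost surely for every $a<1/p$.
\end{proposition}
\begin{proof}
Let $f_{i,k}(x)=\frac\mu2\norm x^2$ and $e_{i,k}=0$ for $i>1$. Let the $e_{1,k}$ be independent and identically distributed, with $\Prob(\norm{e_{1,k}}>r)\sim c\,r^{-p}\log^{-2}r$. Their $p$-th moment is finite, and is at most $\tau^p$ after scaling. By the second Borel--Cantelli lemma, $\norm{e_{1,k}}>k^a$ infinitely often for every $a<1/p$. The claim follows from $\alpha\norm{e_{1,k}}/N\le d_{k+1}+|1-\alpha\mu|d_k+\gamma$.
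\end{proof}

\paragraph*{(ii) Heterogeneous costs}
Only the global solution is assumed to move slowly. The local gradients at $x_k^*$ may be arbitrarily large, and may change arbitrarily, as long as they cancel. An agent thus cannot tell whether its own gradient is wrong, and clipping it could destroy the cancellation. For this reason both algorithms act only on the output of the coordination.

\subsection{Algorithms}

Given a common point $q_k$, the agents coordinate the vectors $q_k-\alpha\hat\nabla f_{i,k}(q_k)$, receive a common vector $\bar y_k$, and form $\hat g_k=(q_k-\bar y_k)/\alpha$. We call this \emph{querying} $q_k$.

\begin{lemma}[Query error]\label{lem:query}
We have $\hat g_k=\nabla F_k(q_k)+w_k$, where $\E[\norm{w_k}^p\mid\F_k]\le\bar\tau^p$ and $\bar\tau=\tau+\gamma/\alpha$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:coord} gives $\norm{w_k}\le\frac1N\sum_i\norm{e_{i,k}}+\gamma/\alpha$. Now apply Minkowski's inequality.
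\end{proof}

All other operations below are deterministic functions of common data, so the agents remain in exact agreement. Algorithm~\ref{alg:clip} is FTQC-DGD with a limit on the length of each step.

\begin{algorithm}[ht]
\caption{Clipped FTQC-DGD}\label{alg:clip}
\begin{algorithmic}[1]
\Require A common $x_0$ and $\eps\in(0,1]$. Set $\alpha=\eps/L$ and $\eta=(1+3\eps)\beta\sigma$.
\For{$k=0,1,\ldots$}
\State query $q_k=x_k$ and set $x_{k+1}=x_k-\clip_\eta(\alpha\hat g_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:helly} separates the query point from the model. It searches for a point with a small gradient, and moves the model only when it finds one. Time is divided into consecutive \emph{blocks}. The first starts at time $0$, and a block that starts at time $b$ has length $\lceil\theta_b\rceil$. A coarse tracker $z$ supplies the region to be searched.

\begin{algorithm}[ht]
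\caption{Tracking by discarding inconsistent cuts}\label{alg:helly}
\begin{algorithmic}[1]
\Require A common $x_0$ and $\eps\in(0,1]$. Set $\alpha=1/L$, $M=\lceil4/\eps\rceil$ and $z=x_0$.
\For{$k=0,1,\ldots$}
\State if a block starts at $k$, set $b=k$, $\Omega=\B(z,\Lambda_b)$ and $\mathcal L=\emptyset$
\If{$M$ divides $k$} \Comment{coarse step}
\State apply to $z$ one iteration of Algorithm~\ref{alg:clip}, with $1$ in place of $\eps$ and $M\sigma$ in place of $\sigma$
\State set $x_{k+1}=x_k$
\Else
\State query the point $q_k$ of $\Omega\cap\bigcap_{S\in\mathcal L}S$ closest to the center of $\Omega$
\If{$\norm{\hat g_k}\le\Theta_b$} \Comment{hit}
\State set $x_{k+1}=x_k+\clip_{(1+2\eps)\sigma}(q_k-x_k)$
\Else \Comment{miss}
\State set $x_{k+1}=x_k$ and add to $\mathcal L$ the cut $S_k=\{x:\ip{\hat g_k}{q_k-x}\ge\theta_b\norm{\hat g_k}\}$
\If{the cuts in $\mathcal L$ have no common point in $\Omega$}
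\State delete, by a fixed rule, at most $n+1$ cuts that have no common point in $\Omega$
\EndIf
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The deletion is possible by Helly's theorem: a finite family of convex sets in $\R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. We apply it to the sets $S\cap\Omega$. All the older cuts contain $q_k$, so the deleted subfamily includes $S_k$ and the remaining cuts still contain $q_k$. The next query point therefore exists.

\subsection{Related techniques}

Clipping is a classical device of robust stochastic approximation, see \cite{nntj19,gdg20,sn23}, and our exponential bound is a drift argument in the manner of \cite{hajek82}. Search with a bounded number of wrong answers is the R\'enyi--Ulam game \cite{rmkws80}, and corrupted cuts in $\R^n$ have been studied in contextual search \cite{klps21}. Discarding a small group of items that cannot all be right is the idea behind the frequent-element algorithm of \cite{mg82}. The lower bound combines an adversary for such a game with a standard change of measure.

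\section{Convergence Analysis}\label{sec:analysis}

Call step $j$ an \emph{outlier} if $\norm{w_j}>\theta_j$, and \emph{regular} otherwise. Let $J(h,k)$ be the number of outliers in $[h,k)$. The first lemma reduces \eqref{eq:cstar} to bounding the damage $A$ done by one outlier.

\begin{lemma}[Excursions]\label{lem:exc}
Let $a,A,C>0$ be constants, with $d_{k+1}\le d_k+C$ for all $k$. Suppose that almost surely, for all large $k$,
\begin{equation}\label{eq:exc}
d_k\le d_h-a(k-h)+A\,J(h,k)+\rho_k
\end{equation}
whenever $k-\Lambda_k\le h\le k$ and $d_j\ge\rho_k$ for all $h\le j<k$. Then $\limsup_kd_k/t_k\le A/p$ almost surely.
\end{lemma}
\begin{proof}
Fix $\delta>0$, and let $W=\lfloor\Lambda_k\rfloor$ and $r=\lceil(1+\delta)t_k/p\rceil$. By Lemma~\ref{lem:query} and Markov's inequality, each step $j\in[k-W,k)$ is an outlier with conditional probability at most $\pi=\max_{j\in[k-W,k)}(\bar\tau/\theta_j)^p=\Lambda_k^{-p+o(1)}$. Successive conditioning and a union bound give
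\[
\Prob\big(J(k-W,k)\ge r\big)\le\binom Wr\pi^r\le\Big(\frac{3W\pi}r\Big)^r
=\Lambda_k^{-(p+o(1))r}=k^{-1-\delta+o(1)}.
\]
This is summable, so almost surely $J(k-W,k)\le(1+\delta)t_k/p$ for all large $k$.

Take such a $k$. If $d_j<\rho_k$ for some $j\in[k-W,k)$, apply \eqref{eq:exc} with $h=j+1$ for the last such $j$. This gives $d_k\le2\rho_k+C+A(1+\delta)t_k/p$. Otherwise apply it with $h=k-W$. Since $t_k$ and $\rho_k$ are $o(W)$, this gives $d_k\le d_{k-W}$ for large $k$. Hence, from some time $k_0$ on,
\[
d_k\le\max\{d_{k-W},\,A(1+2\delta)t_k/p\}.
\]
As $t_k$ is increasing, induction yields $d_k\le\max\{\max_{j<k_0}d_j,\,A(1+2\delta)t_k/p\}$ for all $k$. Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

We will use the following standard facts \cite[Section~2.1]{nesterov04}. If $g=\nabla F_k(x)$ and $v=x-x_k^*$, then
\begin{equation}\label{eq:angle}
\ip gv\ge\mu\norm v^2,\qquad\ip gv\ge\norm g^2/L,\qquad\ip gv\ge\norm g\norm v/\beta.
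\end{equation}
The last one, a form of Kantorovich's inequality, follows from $(L+\mu)\ip gv\ge\mu L\norm v^2+\norm g^2$.

\begin{lemma}[Clipped step]\label{lem:step}
Algorithm~\ref{alg:clip} satisfies $d_{k+1}\le d_k+\eta+\sigma$. If $d_k\ge4\kappa\sigma/\eps$, then, with $s_k=\min\{\alpha,\eta/\norm{\nabla F_k(x_k)}\}$,
\begin{equation}\label{eq:step}
d_{k+1}\le d_k-\frac{\eps\sigma}2-\frac{\eps\mu s_kd_k}8+2\min\{\eta,s_k\norm{w_k}\}.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, drop the index $k$ and let $g=\nabla F(x)$ and $v=x-x^*$, so that $\clip_\eta(\alpha g)=sg$. By \eqref{eq:angle} and $sL\le\eps$, we have $\norm{v-sg}^2\le d^2-(2-\eps)s\ip gv$. Therefore
\[
\norm{v-sg}\le d-P,\qquad P:=(1-\eps/2)\,s\ip gv/d\ge\mu sd/2.
\]
If $s=\alpha$, then $P\ge\eps d/(2\kappa)\ge2\sigma$. Otherwise $s\norm g=\eta$ and $P\ge(1-\eps/2)\eta/\beta$. In both cases $P\ge(1+\eps)\sigma$. It follows that $P-\sigma\ge\eps\sigma$ and that $P-\sigma\ge\eps P/2\ge\eps\mu sd/4$. Averaging these two bounds gives $P-\sigma\ge\eps\sigma/2+\eps\mu sd/8$.

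It remains to account for $w$. The function $\phi(u)=\max\{\eta,\norm u\}$ is $1$-Lipschitz and $\phi(u')\ge\norm{u'}$, so
\[
\norm{\clip_\eta(u)-\clip_\eta(u')}
\le\frac{\eta\norm{u-u'}}{\phi(u)}+\eta\norm{u'}\frac{|\phi(u)-\phi(u')|}{\phi(u)\phi(u')}
\le\frac{2\eta\norm{u-u'}}{\phi(u)}.
\]
For $u=\alpha g$ and $u'=\alpha(g+w)$ the right side equals $2s\norm w$. The left side is also at most $2\eta$. Thus $d_{k+1}\le d-P+2\min\{\eta,s\norm w\}+\sigma$, which proves \eqref{eq:step}.
\end{proof}

\begin{proposition}[Algorithm~\ref{alg:clip}]\label{pr:clip}
Let Assumptions~\ref{as:coord}--\ref{as:noise} hold, and set $R=(4\kappa\sigma+32\bar\tau/\mu)/\eps$ and $\zeta=\exp(-\eps/(16\beta))$. Then Algorithm~\ref{alg:clip} satisfies, for all $k$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{d_k-R}{2\eta}\Big)\le\zeta^k\exp\Big(\frac{d_0-R}{2\eta}\Big)+\frac{47\beta}\eps.
\end{equation}
Moreover, it satisfies \eqref{eq:cstar} with $c=(1+3\eps)(1+\beta)$.
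\end{proposition}
\begin{proof}
Let $V_k=\exp((d_k-R)/(2\eta))$. If $d_k<R$, then $V_{k+1}\le\exp(1)$ because $\sigma\le\eta$. If $d_k\ge R$, let $Z=\min\{1,s_k\norm{w_k}/\eta\}$. Since $\exp(Z)\le1+2Z$,
\[
\E[\exp(Z)\mid\F_k]\le\exp(2s_k\bar\tau/\eta)\le\exp\big(\eps\mu s_kd_k/(16\eta)\big).
\]
By \eqref{eq:step} and $\eta\le4\beta\sigma$, we get $\E[V_{k+1}\mid\F_k]\le\exp(-\eps\sigma/(4\eta))V_k\le\zeta V_k$. Hence $\E V_{k+1}\le\zeta\,\E V_k+\exp(1)$, and \eqref{eq:mgf} follows from $1/(1-\zeta)\le17\beta/\eps$.

For the second claim, let $k$ be large and let $j\in[k-\Lambda_k,k)$ be a regular step with $d_j\ge\rho_k$. Then $d_j\ge4\kappa\sigma/\eps$ and $2\norm{w_j}\le2\theta_j\le\eps\mu d_j/8$, so $d_{j+1}\le d_j-\eps\sigma/2$. An outlier increases the error by at most $\eta+\sigma$. Lemma~\ref{lem:exc} therefore applies with $a=\eps\sigma/2$ and $A=\eta+\sigma+a\le(1+3\eps)(1+\beta)\sigma$.
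\end{proof}

By Jensen's inequality, \eqref{eq:mgf} gives $\limsup_k\E\,d_k\le R+2\eta\log(47\beta/\eps)$. For fixed $\eps$ this has the same order as \eqref{eq:source}. The bound also controls the maximum over a finite run. If $d_0\le R$, then Markov's inequality and a union bound give, with probability at least $1-\delta$,
\[
\max_{k<K}d_k\le R+2\eta\log\frac{48\beta K}{\eps\delta}.
\]

\begin{proposition}[Algorithm~\ref{alg:helly}]\label{pr:helly}
Under Assumptions~\ref{as:coord}--\ref{as:noise}, Algorithm~\ref{alg:helly} satisfies \eqref{eq:cstar} with $c=(1+3\eps)(n+1)$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{pr:clip} to the times divisible by $M$. It shows that almost surely the coarse tracker is within $O(t_k)$ of $x_k^*$. So $x_b^*\in\Omega$ for every block whose starting time $b$ is large enough.

\emph{Misses in one block.} Consider such a block and a regular miss $j$ in it. Let $g=\nabla F_j(q_j)$. Since $\norm{\hat g_j}>\Theta_b$ and $\norm{w_j}\le\theta_j=o(\Theta_b)$, for large $b$ we have
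\[
\norm{q_j-x_j^*}\ge\frac{\norm g}L\ge\frac{\Theta_b}{2L},\qquad
\Big\lVert\frac{\hat g_j}{\norm{\hat g_j}}-\frac g{\norm g}\Big\rVert\le\frac{2\theta_j}{\Theta_b}\le\frac1{2\beta}.
\]
With \eqref{eq:angle} and Assumption~\ref{as:drift}, this gives
\[
\frac{\ip{\hat g_j}{q_j-x_b^*}}{\norm{\hat g_j}}\ge\frac{\Theta_b}{4\beta L}-\sigma\lceil\theta_b\rceil\ge\theta_b.
\]
Thus the cut of every regular miss contains $x_b^*$. It follows that each deleted subfamily contains the cut of an outlier.

If two cuts $S_i$ and $S_j$ with $i<j$ are still in $\mathcal L$ at the end of the block, then $q_j\in S_i$, and so $\norm{q_i-q_j}\ge\theta_b$. Comparing volumes, at most $(1+2\Lambda_b/\theta_b)^n=O((\log\Lambda_b)^{3n})$ cuts remain. The number of misses in the block is therefore at most $n+1$ times the number of outlier misses, plus $O((\log\Lambda_b)^{3n})$.

\emph{Change of the error.} Let $k$ be large and let $[h,k)$ be as in Lemma~\ref{lem:exc}. Write $J(h,k)=J_{\rm miss}+J_{\rm hit}+J_{\rm coarse}$ according to the type of step. The interval contains $O((\log\Lambda_k)^3)$ whole blocks and parts of at most two more, each of length $O(\theta_k)$. Its numbers of misses and of coarse steps thus satisfy
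\[
N_{\rm miss}\le(n+1)J_{\rm miss}+o(\rho_k),\qquad N_{\rm coarse}\le(k-h)/M+1.
\]
Each of these steps increases the error by at most $\sigma$. An outlier hit increases it by at most $(2+2\eps)\sigma$.

At a regular hit $j$, strong convexity gives $r:=\norm{q_j-x_j^*}=O(\Theta_k)$, whereas $d_j\ge\rho_k$. So $x_{j+1}=(1-\lambda)x_j+\lambda q_j$ with $\lambda=(1+2\eps)\sigma/\norm{q_j-x_j}<1$, and for large $k$
\[
d_{j+1}\le(1-\lambda)d_j+\lambda r+\sigma
\le d_j-(1+2\eps)\sigma\,\frac{d_j-r}{d_j+r}+\sigma\le d_j-\eps\sigma.
\]
Summing over the interval, we obtain
\[
d_k-d_h\le-\eps\sigma(k-h)+(1+\eps)\sigma(N_{\rm miss}+N_{\rm coarse})+(2+3\eps)\sigma J_{\rm hit}.
\]
Since $(1+\eps)/M\le\eps/2$ and $n+1\ge2$, inequality \eqref{eq:exc} holds with $a=\eps\sigma/2$ and $A=(1+3\eps)(n+1)\sigma$. Lemma~\ref{lem:exc} concludes the proof.
\end{proof}

\begin{remark}
The lower-order terms in this proof grow exponentially with $n$. Algorithm~\ref{alg:helly} serves to identify the optimal constant, and we make no claim about its behavior on short runs.
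\end{remark}

\section{Lower Bound}\label{sec:lower}

We consider several candidate trajectories that leave a common point in different directions. The directions are divided into groups, so that every query has an answer compatible with all groups but one.

Let $U$ be a finite set of unit vectors, partitioned into nonempty groups $U_1,\ldots,U_m$ with $m\ge2$. We say that $U$ has \emph{margin} $\chi$ if for every $q\in\R^n$ there are an index $i$ and a unit vector $z$ such that
\begin{equation}\label{eq:margin}
\ip z{q-u}\ge\chi\max_{u'\in U}\norm{q-u'}\qquad\text{for all }u\in U\setminus U_i.
\end{equation}
We take $i$ and $z$ to be measurable functions of $q$.

\subsection{The instance}

Let first $N=1$. The solution is a random walk: $x_0^*=0$ and $x_{k+1}^*=x_k^*+\sigma\xi_k$, with $\xi_k$ uniform on $U$. The costs are
\begin{equation}\label{eq:instance}
f_k(x)=\tfrac12(x-x_k^*)^\top H_k(x-x_k^*),
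\end{equation}
with $H_k$ uniform on the set of symmetric matrices such that $\mu I\preceq H\preceq LI$. All the $\xi_k$ and $H_k$ are independent of each other and of the seed.

Let $\omega(y)=(1+\norm y)^{-n}\log^{-2}(2+\norm y)$, an integrable function on $\R^n$. When the true gradient is $g$, the law of the error has the absolutely continuous part
\begin{equation}\label{eq:noise}
\psi_g(e)=c_0(1+\norm e)^{-p}\big[\omega(e)+\omega(e+g)+\omega(e-g)\big],
\end{equation}
and its remaining mass is at $e=0$. We choose $c_0>0$ with $3c_0\int\omega\le\min\{1/2,\tau^p\}$. The error is then symmetric, satisfies Assumption~\ref{as:noise}, and vanishes with probability at least $1/2$.

Below, $c$ and $C$ denote positive constants that depend on the instance but not on $T$, $s$ or $q$.

\begin{lemma}[Common answers]\label{lem:answers}
Let $U$ have margin $\chi>1/\beta$. Let $T\ge3$, $1\le s\le T$, $q\in\R^n$ and $\pi=T^{-p}\log^{-2}T$. Denote by $P_u$ the law of the noisy gradient at $q$ when the solution is $s\sigma u$. Then there is a probability measure $Q$ with $P_u\ge c\pi Q$ for all $u\in U$, and it can be chosen to have either one of the following properties:
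\begin{enumerate}
\item[(a)] $P_u\ge cQ$ for all $u$ outside some group $U_i$;
\item[(b)] $P_{u_0}\ge cQ$ for a prescribed $u_0\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The law of a true gradient.} Write $H=\frac{L+\mu}2I+\frac{L-\mu}2S$, with $S$ uniform on the symmetric matrices of operator norm at most one. For a unit vector $z$, the map $S\mapsto Sz$ sends this convex body onto $\B(0,1)$, as one sees by taking multiples of reflections. A linear image of the uniform law on a convex body is log-concave. So the density of $Sz$ is bounded, and is bounded away from zero on each $\B(0,r)$ with $r<1$. By orthogonal invariance these bounds do not depend on $z$.

Define
\[
\Phi(g,v)=(L+\mu)\ip gv-\norm g^2-\mu L\norm v^2
=\tfrac{(L-\mu)^2}4\norm v^2-\big\lVert g-\tfrac{L+\mu}2v\big\rVert^2.
\]
The support of $Hv$ is the ball $\{g:\Phi(g,v)\ge0\}$. Let $v_u=q-s\sigma u$ and $D=\max_u\norm{v_u}$, and suppose that $\Phi(g,v_u)\ge c_1D^2$ for a constant $c_1>0$. The support of $Hv_u$ has radius at most $LD/2$, so $g$ is at distance at least $c_1D/L$ from its boundary. With $c_2=c_1/(2L)$, the density of $Hv_u$ is then at least $cD^{-n}$ on $\B(g,c_2D)$. Let $Q_g$ be the uniform law on this ball. Since the error vanishes with probability at least $1/2$, we have shown that
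\begin{equation}\label{eq:honest}
\Phi(g,v_u)\ge c_1D^2\quad\Longrightarrow\quad P_u\ge cQ_g.
\end{equation}

\emph{Distant queries.} Let $\norm q\ge Ks\sigma$ for a large constant $K$, and take $g=\frac{L+\mu}2q$. For every $u\in U$,
\[
\Phi(g,v_u)=\tfrac{(L-\mu)^2}4\norm{v_u}^2-\tfrac{(L+\mu)^2}4s^2\sigma^2\ge\tfrac{(L-\mu)^2}8D^2.
\]
By \eqref{eq:honest}, $Q=Q_g$ has all the required properties. From now on $\norm q<Ks\sigma$. Since $U$ has at least two points, $c\le D\le CT$.

\emph{Property (a).} Take $i$ and $z$ from \eqref{eq:margin} at the point $q/(s\sigma)$, and let $g=\sqrt{\mu L}\,Dz$ and $Q=Q_g$. For $u\notin U_i$ we have $\Phi(g,v_u)\ge2\mu L(\beta\chi-1)D^2$, so $P_u\ge cQ$. For any $u\in U$, every true gradient $g'=Hv_u$ is within $CD$ of every point $y$ in the support of $Q$. The first term of \eqref{eq:noise} then gives
\[
\psi_{g'}(y-g')\ge c_0(1+CD)^{-n-p}\log^{-2}(2+CD)\ge c\pi D^{-n}.
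\]
Hence $P_u\ge c\pi Q$.

\emph{Property (b).} Let $Q$ be the law of $Hv_{u_0}+Y$, with $Y$ independent and uniform on $\B(0,1)$. Since $\psi_g\ge c$ on $\B(0,1)$ for every $g$, we have $P_{u_0}\ge cQ$. The measure $Q$ is supported where $\norm y\le1+L\norm{v_{u_0}}\le CT$. There its density is at most $C(1+\norm{v_{u_0}})^{-n}$, and hence at most a constant times $(1+\norm y)^{-n}$. For such $y$ and any true gradient $g'=Hv_u$, the second term of \eqref{eq:noise} gives
\[
\psi_{g'}(y-g')\ge c_0(1+\norm{y-g'})^{-p}\omega(y)\ge c\pi(1+\norm y)^{-n}.
\]
Hence $P_u\ge c\pi Q$ for all $u$.
\end{proof}

\subsection{Unavoidable excursions}

\begin{proposition}[Lower bound]\label{pr:lower}
Let $U$ have margin $\chi>1/\beta$, and define $\underline c$ in either of the following ways:
\begin{enumerate}
\item[(i)] $\underline c=(m-j+1)r$, where $2\le j\le m$ and no union of $j$ groups fits in a ball of radius less than $r$;
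\item[(ii)] $\underline c=mr$, where any two groups contain two points, one from each, at distance at least $2r$.
\end{enumerate}
If $N=1$, every algorithm satisfies $\limsup_kd_k/t_k\ge\underline c\,\sigma/p$ almost surely on the instance \eqref{eq:instance}--\eqref{eq:noise}. For every $N$ we have $c^\star\ge\underline c$.
\end{proposition}
\begin{proof}
\emph{A reference experiment.} Let $N=1$ and fix a time $k$. Condition on the seed, and on all costs and answers up to and including time $k$. Translate so that $x_k^*=0$. For an integer $\ell\ge3$, let $T=(m-j+1)\ell$ in case (i) and $T=m\ell$ in case (ii). In both cases $rT=\underline c\,\ell$.

In the reference experiment, the query at time $k+s$, for $1\le s\le T$, is answered by a sample from a measure $Q$ of Lemma~\ref{lem:answers}. A step that uses (a) \emph{charges} the vectors of the group $U_i$. A step that uses (b) charges all vectors except $u_0$. We claim that the measures can be chosen so that, for every sequence of answers, some $u\in U$ satisfies
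\begin{equation}\label{eq:event}
u\text{ is charged at most }\ell\text{ times},\qquad\norm{x_{k+T}-T\sigma u}\ge\underline c\,\sigma\ell.
\end{equation}

In case (i), always use (a). At most $m-j$ groups are charged more than $\ell$ times, so at least $j$ groups are not. One of their vectors $u$ has $\norm{x_{k+T}-T\sigma u}\ge rT\sigma$.

In case (ii), use (a) as long as at least three groups have been charged fewer than $\ell$ times. If this lasts for all $T$ steps, two groups end with at most $\ell$ charges, and we pick $u$ and $u'$ from them with $\norm{u-u'}\ge2r$. Otherwise we reach a moment at which exactly two groups have fewer than $\ell$ charges. Pick $u$ and $u'$ from these groups in the same way, and let $n_u$ and $n_{u'}$ be their charges so far. At least $(m-2)\ell+n_u+n_{u'}$ steps have passed, so at most $(\ell-n_u)+(\ell-n_{u'})$ remain. Use (b) with $u_0=u'$ until $u$ has $\ell$ charges, and with $u_0=u$ afterwards. Either way, $u$ and $u'$ end with at most $\ell$ charges, and one of them satisfies \eqref{eq:event} by the triangle inequality. This proves the claim.

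\emph{Change of measure.} By the claim, there is a fixed $u$ for which \eqref{eq:event} has reference probability at least $1/|U|$. In the true experiment, the next $T$ increments $\xi_k,\ldots,\xi_{k+T-1}$ all equal $u$ with probability $|U|^{-T}$. Given this event, the successive answers have the conditional laws $P_u$. These dominate $cQ$ at steps that do not charge $u$, and $c\pi Q$ at steps that do. Multiplying these inequalities, we obtain
\begin{equation}\label{eq:tail}
\Prob\big(d_{k+T}\ge\underline c\,\sigma\ell\ \big|\ \text{past up to time }k\big)
\ge|U|^{-T-1}c^T\pi^\ell=\exp\big(-(p+o(1))\ell\log\ell\big)
\end{equation}
as $\ell\to\infty$, uniformly in $k$ and in the past.

\emph{Repetition.} Fix $\delta\in(0,1)$. From a large time on, divide time into consecutive intervals, where the one starting at $k$ has the length $T$ that corresponds to $\ell=\lceil(1-\delta)t_k/p\rceil$. The right side of \eqref{eq:tail} is then $k^{-1+\delta+o(1)}$. Since $T=O(\log k)$, its sum over the intervals diverges. L\'evy's extension of the Borel--Cantelli lemma states that adapted events whose conditional probabilities have an infinite sum almost surely occur infinitely often. Hence $\limsup_kd_k/t_k\ge(1-\delta)\underline c\,\sigma/p$ almost surely. Now let $\delta\to0$.

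\emph{Several agents.} Fix an algorithm for $N>1$. Let $f_{i,k}(x)=f_k(x)+\ip{b_{i,k}}x$, where $b_k=(b_{1,k},\ldots,b_{N,k})$ is an independent centered Gaussian vector with covariance $\varsigma_k^2I$ on the subspace $\sum_ib_{i,k}=0$. The solutions $x_k^*$ are unchanged. Let $\bar q_k$ be the average of the query points. Draw $e_k$ from the law \eqref{eq:noise} for $g=\nabla f_k(\bar q_k)$, with $\tau/N$ in place of $\tau$. Set $e_{1,k}=Ne_k$ and $e_{i,k}=0$ for $i>1$. Assumptions~\ref{as:costs}--\ref{as:noise} hold.

Since $f_k$ is quadratic, the average of the $N$ answers is $\nabla f_k(\bar q_k)+e_k$. Their deviations from the average form a vector $b_k+v_k$, where $v_k$ lies in the same subspace and does not depend on $b_k$. Consider the ideal experiment in which the deviations are $b_k$ alone. There the algorithm is a randomized single-agent algorithm, so the lower bound holds almost surely.

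Given $v_k$, the laws of $b_k+v_k$ and $b_k$ differ in total variation by at most $\min\{1,\norm{v_k}/\varsigma_k\}$. The law of $v_k$ in the ideal experiment is determined by $\varsigma_0,\ldots,\varsigma_{k-1}$. We can therefore choose the $\varsigma_k$ recursively so that the expectation of this bound is at most $2^{-k-2}$. The two experiments can then be coupled so that their answers and solutions agree forever with probability at least $1/2$. Thus the algorithm violates \eqref{eq:cstar} for every $c<\underline c$.
\end{proof}

\begin{remark}
Case (i) uses only the atom at zero and the first term of \eqref{eq:noise}. It therefore also holds with errors that are independent, identically distributed and independent of the queries. Moreover, \eqref{eq:tail} shows that no algorithm has sub-Gaussian tracking error uniformly in time, whatever the value of $p$.
\end{remark}

\subsection{The optimal constant}

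It remains to choose the directions.

\begin{lemma}[Two configurations]\label{lem:config}
\begin{enumerate}
\item[(a)] Let $2\le m\le n+1$, and let the groups be the single vertices $u_1,\ldots,u_m$ of a regular simplex centered at $0$, with $\norm{u_i}=1$. Then $U$ has margin $1/(m-1)$.
\item[(b)] For every $r\in(0,1)$ there is a set $U$ with $n+1$ groups and positive margin such that any two groups contain two points, one from each, at distance at least $2r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $q=q'+q''$, with $q'$ in the span of $U$ and $q''$ orthogonal to it. Let $i$ maximize $\ip{u_i}q$, and put $h=\ip{u_i}q+1/(m-1)>0$. Distinct vertices have inner product $-1/(m-1)$. So, for $j\ne i$, we have $\ip{u_l}{q'-u_j}\le h$ for all $l$, with equality for $l=i$.

Within the span of $U$, the inequalities $\ip{u_l}v\le h$ define the simplex with vertices $-(m-1)hu_l$. Hence $\norm{q'-u_j}\le(m-1)h$ for $j\ne i$. Since $u_i$ is a vertex nearest to $q'$, it follows that $D':=\max_j\norm{q'-u_j}\le(m-1)h$.

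Let $D=\max_j\norm{q-u_j}$, so that $D^2=D'^2+\norm{q''}^2$. The unit vector $z=(D'u_i+q'')/D$ satisfies, for $j\ne i$,
\[
\ip z{q-u_j}=\frac{D'h+\norm{q''}^2}D\ge\frac D{m-1}.
\]

(b) For an orthonormal basis $a_1,\ldots,a_n$, let
\[
U_i=\big\{\sqrt{1-r^2}\,a_i\pm ra_n\big\}\quad(i<n),\qquad U_n=\{a_n\},\qquad U_{n+1}=\{-a_n\}.
\]
Any two groups contain points whose last coordinates differ by at least $2r$. Let $K_i$ be the convex hull of $U\setminus U_i$. A point that lies in $K_1,\ldots,K_{n-1}$ is a multiple of $a_n$. The only such multiple in $K_n$ is $-a_n$, and the only one in $K_{n+1}$ is $a_n$. So the sets $K_i$ have no common point.

The function $\max_i\operatorname{dist}(q,K_i)/\max_u\norm{q-u}$ is therefore positive. It is also continuous and tends to one at infinity, so it is bounded below by some $\chi>0$. Given $q$, take a maximizing $i$ and let $z$ point to $q$ from its projection onto $K_i$. Then $\ip z{q-u}\ge\operatorname{dist}(q,K_i)$ for $u\in K_i$, which is \eqref{eq:margin}.
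\end{proof}

\begin{proposition}[Optimal almost-sure growth]\label{pr:main}
Let Assumptions~\ref{as:coord}--\ref{as:noise} hold, and let $\nu=1+\min\{n,(\kappa+1)/(2\sqrt\kappa)\}$. For all values of the parameters,
\[
\max\Big\{2,\ \frac{3\sqrt3}8\,\nu,\ \nu-2\sqrt\nu\Big\}\le c^\star\le\nu.
\]
In particular, $c^\star=2$ when $n=1$. Moreover, $c^\star/\nu\to1$ as $\kappa\to1$ and as $\kappa\to\infty$, uniformly in $n$ and in all other parameters.
\end{proposition}
\begin{proof}
The upper bound follows from Propositions~\ref{pr:clip} and~\ref{pr:helly} as $\eps\to0$.

For the lower bound, take the simplex with $m=\min\{n+1,\lceil\beta\rceil\}$ vertices. Then $m\ge2$, $m-1<\beta$ and $m\le\nu\le m+1$. Any $j$ of its vertices have circumradius
\[
r_j=\sqrt{\frac{m(j-1)}{j(m-1)}}\ge1-\frac1j.
\]
Proposition~\ref{pr:lower}(ii) gives $c^\star\ge mr_2\ge2$, and
\[
\Big(\frac{mr_2}{\nu}\Big)^2\ge\frac1{2(1+1/m)^2(1-1/m)}\ge\frac{27}{64},
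\]
because $(1+x)^2(1-x)\le32/27$ on $[0,1]$. Proposition~\ref{pr:lower}(i) with $j=\lceil\sqrt m\,\rceil$ gives
\[
c^\star\ge(m-\sqrt m)(1-1/\sqrt m)=m+1-2\sqrt m\ge\nu-2\sqrt\nu.
\]

As $\kappa\to1$, we have $2\le c^\star\le\nu\le1+\beta\to2$. For $\kappa\to\infty$, fix $r<1$ and choose $n_0$ with $1-2/\sqrt{n_0}\ge r$. If $n\ge n_0$ and $\beta\ge n_0$, the last display gives $c^\star\ge r\nu$. For each of the finitely many $n<n_0$, the margin in Lemma~\ref{lem:config}(b) exceeds $1/\beta$ once $\kappa$ is large. Proposition~\ref{pr:lower}(ii) then gives $c^\star\ge(n+1)r\ge r\nu$.
\end{proof}

Table~\ref{tab:values} evaluates the upper bound $\nu$ and the best lower bound obtained from the simplex, namely the largest of $mr_2$ and the numbers $(m-j+1)r_j$.

\begin{table}[ht]
\centering
\caption{Bounds on $c^\star$ when $n\ge\beta$.}\label{tab:values}
\begin{tabular}{ccc}
$\kappa$ & Lower bound & Upper bound\\
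\hline
$10$ & $2$ & $2.74$\\
$10^2$ & $4.64$ & $6.05$\\
$10^4$ & $42.45$ & $51.01$\\
$10^6$ & $471.03$ & $501.01$\\
\hline
\end{tabular}
\end{table}

In the mean bound \eqref{eq:source}, drift, quantization and noise each contribute a term. For the largest errors of a long run, the quantization level and the noise level affect only lower-order terms in our bounds. The leading term is set by the drift, the order $p$ of the moment and the number $\nu$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

Under the assumptions of \cite{brj23}, the almost-sure growth of the tracking error can be reduced from nearly linear to order $\min\{n,\sqrt\kappa\}\,\sigma\log k/\log\log k$, and no further. The leading constant is exact for $n=1$ and in the limits $\kappa\to1$ and $\kappa\to\infty$. For $n\ge2$ and intermediate $\kappa$ we have determined it only within a factor of $1.54$, and its exact value remains open.

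The lower bound relies on two features of the model: each agent evaluates one gradient of its current cost per step, and the local costs may differ arbitrarily. It would be interesting to know how much the constant improves when past costs can be queried again, as in the long-step method of \cite{mbd21}, or when similar agents can check each other's gradients.

\end{document}
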